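# Heavy-tailed Streaming Estimation at the Minimax Rate, without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the minimizer $\theta^*\in\mathbb R^p$ of a $\tau_\ell$-strongly convex risk from a stream of samples, when the gradient noise is only known to have variance at most $\alpha\|\theta-\theta^*\|^2+\beta$. Existing streaming guarantees in this model need a smooth risk, pay for its condition number, and tune a clipping level to $\beta$ and to the initial distance $D$. We remove all three requirements. Our estimator takes one proximal step per sample, stores $O(1)$ vectors, and reaches error $\epsilon$ with probability $1-\delta$ from
$$O\Big(\Big(1+\frac{\alpha}{\tau_\ell^2}\Big)\log\frac{D}{\epsilon\delta}+\frac{\beta\log(1/\delta)}{\tau_\ell^2\epsilon^2}\Big)$$
samples. For $\alpha\ge\tau_\ell^2$, we prove that this is the optimal dimension-free bound among all estimators, including batch ones. The main tool is a deterministic, self-tuned clipping rule that locates a cluster of unknown radius in one pass while keeping a single vector. We also give a version that uses one gradient per sample, and a refinement for noise of large effective dimension. Consequences include a streaming median-of-means, and streaming regression with only two moments on the covariates.

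## 1 Introduction

An estimator for heavy-tailed data should fail only with a small, prescribed probability $\delta$. The usual way to achieve this is to compute about $\log(1/\delta)$ estimates and take a robust center of them. When the parameter is large and the data arrive in a stream, storing those estimates may already be too expensive.

Tsai, Prasad, Balakrishnan and Ravikumar [1] showed that clipped stochastic gradient descent (clipped-SGD) gives high confidence with $O(p)$ memory. Suppose that the risk is $\tau_\ell$-strongly convex and $\tau_u$-smooth, and that the gradient noise has variance at most $\alpha\|\theta-\theta^*\|^2+\beta$. For an initial point $\theta^1$, write
$$D=\|\theta^1-\theta^*\|,\qquad L=\log\frac2\delta,\qquad \kappa=\frac{\tau_u}{\tau_\ell},\qquad a=\frac{\alpha}{\tau_\ell^2},\qquad b=\frac{\beta}{\tau_\ell^2}.$$
Their main theorem bounds the error after $N$ samples by a constant times
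$$\frac{\gamma D}{N+\gamma}+\sqrt{\frac{bL}{N+\gamma}},\qquad \gamma\asymp(\kappa+a)L. \tag{1}$$

This result leaves three things to be desired. It requires smoothness, and gives no progress until $N$ exceeds $\kappa L$. It forgets the initial error only at rate $1/N$. Finally, its clipping level depends on $D$ and $\beta$, which are rarely known. This leads to the following question:

> *How many samples does this estimation problem require, and can a streaming estimator manage with that many without knowing the scale of the problem?*

We answer both parts when $a\ge1$, and up to an additive $O(\log(D/\epsilon\delta))$ samples otherwise. Our contributions are as follows.

- We replace (1) by $De^{-cN/(1+a)}+\sqrt{bL/N}$ for $N\gtrsim(1+a)L$ (Theorem 1). The risk need not be smooth, and the estimator uses neither $D$ nor $\beta$. After a slightly longer burn-in, it does not need $\alpha$ either. If only one gradient per sample is allowed, the same bound holds for smooth risks with $\sqrt\kappa+a$ in place of $1+a$.
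- We prove a matching lower bound for estimators with unrestricted memory and computation (Theorem 2).
- Under the directional variance condition of Das et al. [2], we also improve their refinement of (1) (Theorem 3).

| Result | Step | Samples for error $\epsilon$, up to constants | Needs $D,\beta$ |
|---|---|---|---|
| Tsai et al. [1] | gradient | $(\kappa+a)L\,\frac D\epsilon+\frac{bL}{\epsilon^2}$ | yes |
| Theorem 1(c) | gradient | $(\sqrt\kappa+a)\log\frac{D}{\epsilon\delta}+\frac{bL}{\epsilon^2}$ | no |
| Theorem 1(a) | proximal | $(1+a)\log\frac{D}{\epsilon\delta}+\frac{bL}{\epsilon^2}$ | no |
| Lower bound, Theorem 2 | any | $a\log\frac{D}{\epsilon\delta}+\frac{bL}{\epsilon^2}$ | |

### 1.1 Related Work

**Heavy-tailed stochastic optimization.** The closest works are [1] and [2]. For noise of effective dimension $\rho^{-2}$, Das et al. [2] replace $L$ in the second term of (1) by $1+\rho\tilde L$, where $\tilde L=\log(\log N/\delta)$. They keep the first term, with $\gamma\gtrsim\kappa\tilde L^2+\kappa^{3/2}\tilde L+a(1+\rho\tilde L)$.

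Restarted clipped methods forget the initial error exponentially fast [3, 4]. However, they pay for each halving at full confidence, so the factors $\sqrt\kappa$, $\log(1/\epsilon)$ and $\log(1/\delta)$ multiply. Recent work treats state-dependent heavy-tailed noise under smoothness or generalized smoothness [5, 6]. For Lipschitz objectives, Liu [7] refines the analysis of clipping. In the same setting, Zhang et al. [8] obtain the sub-Gaussian factor $1+\rho^2L$ with known parameters and unrestricted memory and computation.

**Robust aggregation.** Boosting confidence through a robust center goes back to Nemirovski and Yudin [9], and was developed in [10, 11, 12]. These procedures keep all the candidates. The underlying geometric task is 1-center clustering with outliers. Narayanan [13] gives deterministic offline algorithms for it, and the streaming algorithm of [14] stores a number of points that grows with the number of outliers. Our rule borrows cancellation from the Boyer–Moore majority vote [15] and inverse-distance weights from Weiszfeld's iteration [16]. To our knowledge, the rule and its guarantee are new.

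**Bounds in expectation.** The stability of stochastic proximal steps is well known [17, 18], as is the device of comparing them with the proximal point of the risk [19]. Liang [20] obtains high-probability bounds for a different proximal method under uniformly bounded variance. Our warm-up schedule follows Aybat et al. [21]. Our gradient version uses Lan's accelerated method [22]; see [23] for acceleration with state-dependent noise.

## 2 Background and Problem Formulation

Let $\Theta\subseteq\mathbb R^p$ be closed and convex, and let $x_1,\dots,x_N$ be independent samples from $P$. As in [1], the loss $\bar{\mathcal L}(\theta,x)$ is convex and differentiable in $\theta$, and its gradient is unbiased for the gradient of the risk $\mathcal R(\theta)=\mathbb E\bar{\mathcal L}(\theta,x)$. The target $\theta^*$ minimizes $\mathcal R$ over $\Theta$ and may lie on the boundary. Write $\xi(\theta)=\nabla\bar{\mathcal L}(\theta,x)-\nabla\mathcal R(\theta)$. We assume that, for all $\theta,\theta'\in\Theta$,
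$$\mathcal R(\theta')-\mathcal R(\theta)-\langle\nabla\mathcal R(\theta),\theta'-\theta\rangle\ge\frac{\tau_\ell}2\|\theta'-\theta\|^2, \tag{2}$$
$$\mathbb E\|\xi(\theta)\|^2\le\alpha\|\theta-\theta^*\|^2+\beta. \tag{3}$$
The risk is *$\tau_u$-smooth* if the left side of (2) is at most $\frac{\tau_u}2\|\theta'-\theta\|^2$. We assume this only where stated. Throughout, $\delta\in(0,2/e)$, so that $L>1$, and $c,C$ denote positive universal constants.

A *proximal step* of size $\eta$ reads a fresh sample $x$, moves from $\theta$ to
$$\theta_+=\arg\min_{z\in\Theta}\Big\{\eta\bar{\mathcal L}(z,x)+\tfrac12\|z-\theta\|^2\Big\},$$
and discards $x$. A *gradient step* moves instead to $\mathcal P_\Theta(\theta-\eta\nabla\bar{\mathcal L}(\theta,x))$, where $\mathcal P_\Theta$ is the Euclidean projection. In both running examples of [1], $\Theta=\mathbb R^p$ and a proximal step takes $O(p)$ time.

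1. **Mean estimation.** The loss is $\frac12\|x-\theta\|^2$, and $\theta_+=(\theta+\eta x)/(1+\eta)$.
2. **Linear regression.** The loss is $\frac12(y-\langle x,\theta\rangle)^2$, and $\theta_+=\theta+\dfrac{\eta(y-\langle x,\theta\rangle)}{1+\eta\|x\|^2}\,x$.

## 3 Main Results

Let $\mathrm{clip}(v,\lambda)=\min\{1,\lambda/\|v\|\}\,v$, with $\mathrm{clip}(0,\lambda)=0$. Our estimator runs an unclipped iteration, and a second vector follows that iteration by clipped moves. The clipping level is computed from past residuals, with the conventions $1/0=\infty$ and $1/\infty=0$.

**Algorithm 1: self-tuned clipping.** *Input:* a stream of points $y_1,\dots,y_m$.

Set $\hat\theta=y_1$ and let $S$ be an empty multiset of scalars. For $i=1,\dots,m$:

1. Set $\lambda=16\big/\sum_{s\in S}s^{-1}$ and update $\hat\theta\leftarrow\hat\theta+\mathrm{clip}(y_i-\hat\theta,\lambda)$.
2. If $S$ is nonempty, delete one smallest element.
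3. Insert two copies of $\|y_i-\hat\theta\|$ into $S$.

*Output:* $\hat\theta$.

A *round of length $n$* consists of $n$ proximal steps of size $8/(\tau_\ell n)$. Each round starts where the previous one ended.

**Algorithm 2: the estimator.** *Input:* $\theta^1\in\Theta$, $\tau_\ell$, $\delta$, $N$, and a positive integer $n_0\le N/6$.

1. Let $k$ be the largest power of two with $6kn_0\le N$. From $\theta^1$, run $k$ rounds of length $n_0$, followed by one round of each length $2n_0,4n_0,\dots,kn_0$.
2. Let $m=\lceil60L\rceil$ and $n_1=\lfloor N/(10m)\rfloor$. Repeat $m$ times: run five rounds of length $n_1$, and pass the current iterate to Algorithm 1.

*Output:* the output $\hat\theta$ of Algorithm 1.

**Theorem 1** (Streaming heavy-tailed estimation). *Assume (2) and (3). In each case below, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|\le C\left(De^{-cN/\Gamma}+\frac1{\tau_\ell}\sqrt{\frac{\beta\log(2/\delta)}{N}}\right). \tag{4}$$

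*(a) Let $\Gamma=1+a$ and $N\ge C\Gamma L$. Use Algorithm 2 with $n_0=\lceil64\Gamma\rceil$.*

*(b) Let $\Gamma=1+a$ and $N\ge C\Gamma(L+\log\Gamma)$. Take $N'=\lfloor N/2\rfloor$ proximal steps of size $1/\tau_\ell$. From the resulting point, use Algorithm 2 on $N'$ further samples with $n_0=\lfloor N'/(24\log N')\rfloor$. The only problem parameter this estimator needs is $\tau_\ell$.*

*(c) Let the risk be $\tau_u$-smooth, $\Gamma=\sqrt\kappa+a$ and $N\ge C\Gamma L$. Use Algorithm 2 with $n_0=\lceil64\Gamma\rceil$ and the accelerated rounds (8), which evaluate one gradient per sample.*

*Each estimator can be implemented with $O(1)$ vectors and $O(\log^2(2L))$ scalars. If $D$ and $\beta$ are given, as in [1], then $O(1)$ scalars suffice in (a) and (c).*

Section 5 outlines the argument, and Appendix B gives the proof.

**Remarks:**

a) The exponent in (4) does not depend on $\delta$. The bound (1) improves on the initial error only for $N\gtrsim(\kappa+a)L$, so (a) and (c) cover that whole range, up to constants.

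b) We count samples, and the memory carried between samples. For a general loss, a proximal step is a strongly convex problem in the current sample, and we do not bound the time needed to solve it. Part (c) uses exactly the oracle of [1]. Some dependence on $\kappa$ is then unavoidable: for large $\kappa$ and large dimension, deterministic first-order methods need order $\sqrt\kappa\log(D/\epsilon)$ queries even without noise [9].

c) The horizon need not be known. One can run the estimator afresh on consecutive segments of lengths $1,2,4,\dots$ and report the last completed run. That run uses at least $N/4$ samples.

The next result shows that storing the data would not help.

**Theorem 2** (Lower bound). *Fix $\tau_\ell,\alpha,\beta,D$, and let $\delta\le1/8$ and $0<\epsilon\le D/4$. Consider all problems of dimension at most $D^2/\epsilon^2$ that satisfy (2), (3), $\tau_u=\tau_\ell$ and $\|\theta^1-\theta^*\|\le D$. Suppose that a possibly randomized estimator, given the loss and $N$ samples, has error at most $\epsilon$ with probability at least $1-\delta$ on each of them. Then*
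$$N\ge c\Big(a\log\frac D{\epsilon\delta}+\frac{bL}{\epsilon^2}\Big).$$

**Corollary 1.** *For $\alpha\ge\tau_\ell^2$, $\delta\le1/8$ and $\epsilon\le D/4$, the dimension-free minimax sample complexity under (2) and (3) is*
$$\Theta\Big(\frac{\alpha}{\tau_\ell^2}\log\frac D{\epsilon\delta}+\frac{\beta\log(1/\delta)}{\tau_\ell^2\epsilon^2}\Big).$$
*It is the same for batch and streaming estimators, and the same with or without smoothness.*

Das et al. [2] assume in addition that, for some $\rho\in(0,1]$ and all unit vectors $u$,
$$\mathbb E\langle\xi(\theta),u\rangle^2\le\rho^2\big(\alpha\|\theta-\theta^*\|^2+\beta\big). \tag{5}$$
Smoothness can be removed from their result too. As in [2], the parameters are now known.

**Theorem 3** (Directional noise). *Assume (2), (3) and (5), and let $D$ be a known upper bound on $\|\theta^1-\theta^*\|$. Put $\Gamma_\rho=L^2+a(1+\rho L)$. For every $N\ge1$, an estimator with $O(p)$ memory and one proximal step per sample satisfies, with probability at least $1-\delta$,*
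$$\|\hat\theta-\theta^*\|\le C\left(De^{-cN/\Gamma_\rho}+\sqrt{\frac{b(1+\rho L)}N}\right).$$
*For a $\tau_u$-smooth risk, the same holds with one gradient per sample and $\Gamma_\rho=\kappa+L^2+a(1+\rho L)$. Once $N\ge C\Gamma_\rho L$, the exponent improves to that of Theorem 1(a) or 1(c), respectively.*

Even with gradient steps, $\Gamma_\rho$ is at most a constant times the $\gamma$ of [2], and $\kappa$ no longer multiplies the confidence term. The initial error decays exponentially, and the $\log\log N$ term disappears.

## 4 Consequences for Heavy-tailed Parameter Estimation

### 4.1 Heavy-tailed Mean Estimation

Tsai et al. [1] point out the difficulty of making median-of-means work in a stream. Algorithm 1 does this directly.

**Corollary 2** (Streaming median-of-means). *Let $P$ have mean $\mu$ and covariance $\Sigma$, and let $N\ge m=\lceil60L\rceil$. Pass the means of $m$ consecutive blocks of $\lfloor N/m\rfloor$ samples to Algorithm 1. With probability at least $1-\delta$,*
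$$\|\hat\theta-\mu\|\le C\sqrt{\mathrm{Tr}(\Sigma)L/N}.$$

This is the guarantee of the geometric median-of-means [10], obtained with $O(1)$ stored vectors. It needs no initial point and no knowledge of $\Sigma$.

### 4.2 Heavy-tailed Linear Regression

Let $y=\langle x,\theta^*\rangle+w$, where $w$ is independent of $x$ with mean zero and variance $\sigma^2$. Assume only that $\Sigma=\mathbb E xx^\top$ is finite, with smallest eigenvalue $\tau_\ell>0$. By dominated convergence, there is a finite $K$ with
$$\mathbb E\big[xx^\top\mathbf 1\{\|x\|^2\le K\}\big]\succeq\tfrac{\tau_\ell}2I. \tag{6}$$

**Corollary 3** (Streaming regression with two moments). *Parts (a) and (b) of Theorem 1 hold with $\Gamma=1+K/\tau_\ell$ and $\beta=\sigma^2\mathrm{Tr}(\Sigma)$, even if (3) fails for every $\alpha$. If $\mathbb E\langle x,u\rangle^4\le C_4(\mathbb E\langle x,u\rangle^2)^2$ for all $u$, one may take $K=2C_4\mathrm{Tr}(\Sigma)$.*

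The regression results of [1, 2] require fourth moments. When these exist, the burn-in $C_4p\kappa^2L$ of [1] falls to order at most $C_4p\kappa L$. The estimator in part (b) does not need to know $K$.

## 5 Proof Sketch of Theorem 1

**Notation.** Dividing the loss by $\tau_\ell$, we assume from now on that $\tau_\ell=1$. Then $\alpha=a$, $\beta=b$ and $\tau_u=\kappa$. The proof has three steps.

**(i) Contraction in mean square.** A proximal step is stable at every step size, without smoothness.

**Lemma 1.** *Let $\Gamma=1+a$. For every $\theta\in\Theta$ and every $\eta>0$, a proximal step satisfies*
$$\mathbb E\|\theta_+-\theta^*\|^2\le\Big(1-\tfrac14\min\big\{\eta,\tfrac1{8\Gamma}\big\}\Big)\|\theta-\theta^*\|^2+10\eta^2b.$$

The warm-up therefore reaches the desired accuracy in mean square, at no cost in $\delta$. A step that is too large adds noise but still contracts, which is why $\alpha$ need not be known in part (b).

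**(ii) Concentration of the number of bad iterates.** Each iterate may be heavy-tailed. However, a long excursion is exponentially unlikely, because it needs either many jumps or an exponentially large one.

**Lemma 2.** *Let $X_0,\dots,X_m\ge0$ be adapted to a filtration $(\mathcal F_i)$. Suppose that $\mathbb EX_0\le r^2$ and $\mathbb E[X_i\mid\mathcal F_{i-1}]\le2^{-10}(X_{i-1}+r^2)$. With probability at least $1-2e^{-m/60}$, at most $m/40$ of $X_1,\dots,X_m$ exceed $r^2$.*

Thus one trajectory supplies all the candidates, and the initial error has to be removed only once.

**(iii) Finding the cluster without knowing its radius.** The last step is deterministic.

**Lemma 3.** *Suppose that all but at most $m/40$ of $y_1,\dots,y_m$ lie within distance $r$ of $\theta^*$. Then Algorithm 1 returns a point within $17r$ of $\theta^*$. The same holds for a version that stores $S$ in $O(\log^2(2m))$ scalars without knowing $r$, and for a version that knows $r$ and stores $S$ in two counters.*

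To see why, suppose that $\hat\theta$ is far from the cluster and a good point arrives. If the stored residuals are all large, so is the clipping level, and $\hat\theta$ moves substantially toward the cluster. Otherwise some stored residual is misleadingly small, and the algorithm deletes it. One potential function credits both kinds of progress, and an outlier can lower that potential by only a constant.

## 6 Conclusion and Future Direction

For $\alpha\ge\tau_\ell^2$, we have determined the dimension-free sample complexity of the model of [1]. It does not involve the condition number, and it is attained in a stream without knowledge of $D$ or $\beta$.

Several questions remain. With one gradient per sample, our upper bound contains a term $\sqrt\kappa\log(1/\delta)$ for which we have no matching lower bound. Theorem 3 needs $D$ and $\beta$, and we do not claim that its factor $1+\rho L$ is optimal; the factor $1+\rho^2L$ obtained in [8] without a memory constraint is smaller. Finally, our constants are large, and we have not evaluated the estimators numerically.

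## A Organization

Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E proves the corollaries. We keep the normalization $\tau_\ell=1$.

For a single step from $\theta$ to $\theta_+$, write $f=\bar{\mathcal L}(\cdot,x)$, $e=\theta-\theta^*$, $e_+=\theta_+-\theta^*$ and $d=\theta-\theta_+$. The optimality condition of a proximal step is $\langle\eta\nabla f(\theta_+)-d,z-\theta_+\rangle\ge0$ for all $z\in\Theta$. Taking $z=\theta^*$ and using convexity gives
$$\langle d,e_+\rangle\ge\eta\big(f(\theta_+)-f(\theta^*)\big). \tag{7}$$

An *accelerated round* of length $n$ from $\theta$ sets $y_0=z_0=\theta$ and $\eta=8/(\tau_\ell n^2)$. For $t=1,\dots,n$, it reads a fresh sample $x_t$ and computes
$$\begin{aligned}u_t&=y_{t-1}+\tfrac2{t+1}(z_{t-1}-y_{t-1}),\\ z_t&=\mathcal P_\Theta\big(z_{t-1}-\eta t\nabla\bar{\mathcal L}(u_t,x_t)\big),\\ y_t&=y_{t-1}+\tfrac2{t+1}(z_t-y_{t-1}).\end{aligned} \tag{8}$$
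It returns $y_n$.

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Put $\xi^*=\xi(\theta^*)$ and $B(z)=f(z)-f(\theta^*)-\langle\xi^*,z-\theta^*\rangle$. For $z\in\Theta$, convexity of $f$ and optimality of $\theta^*$ give $B(z)\ge\langle\nabla\mathcal R(\theta^*),z-\theta^*\rangle\ge0$. Also, $\mathbb EB(z)=\mathcal R(z)-\mathcal R(\theta^*)\ge\frac12\|z-\theta^*\|^2$. Define
$$\psi(s)=\mathbb E\min_{z\in\Theta}\big\{sB(z)+\tfrac12\|z-\theta\|^2\big\}.$$
This function is nondecreasing because $B\ge0$. By (7),
$$\begin{aligned}\|e_+\|^2&=\|e\|^2-\|d\|^2-2\langle d,e_+\rangle\\&\le\|e\|^2-\|d\|^2-2\eta B(\theta_+)-2\eta\langle\xi^*,e\rangle+2\eta\langle\xi^*,d\rangle.\end{aligned}$$
Use $2\eta\langle\xi^*,d\rangle\le\frac12\|d\|^2+2\eta^2\|\xi^*\|^2$ and take expectations:
$$\mathbb E\|e_+\|^2\le\|e\|^2-\psi(2\eta)+2\eta^2\,\mathbb E\|\xi^*\|^2. \tag{9}$$

We next bound $\psi(s)$ from below for $s\le1/(4\Gamma)$. Let $\bar\theta$ be the deterministic minimizer of $s\mathcal R(z)+\frac12\|z-\theta\|^2$ over $\Theta$. The function $F(z)=sB(z)+\frac12\|z-\theta\|^2$ is 1-strongly convex, and
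$$\nabla F(\bar\theta)=\big[s\nabla\mathcal R(\bar\theta)+\bar\theta-\theta\big]+s\big(\xi(\bar\theta)-\xi^*\big).$$
The bracket has nonnegative inner product with $z-\bar\theta$ for every $z\in\Theta$. Hence $\min_\Theta F\ge F(\bar\theta)-\frac{s^2}2\|\xi(\bar\theta)-\xi^*\|^2$. By (3) and $sa\le1/4$,
$$\begin{aligned}\psi(s)&\ge\Big(\frac s2-s^2a\Big)\|\bar\theta-\theta^*\|^2+\frac12\|\bar\theta-\theta\|^2-2s^2b\\&\ge\frac s4\big(\|\bar\theta-\theta^*\|^2+\|\bar\theta-\theta\|^2\big)-2s^2b\ \ge\ \frac s8\|e\|^2-2s^2b.\end{aligned}$$
Take $s=\min\{2\eta,1/(4\Gamma)\}$. Substituting $\psi(2\eta)\ge\psi(s)$ and $\mathbb E\|\xi^*\|^2\le b$ in (9) proves the lemma. ∎

### B.2 Proof of Lemma 2

If $r=0$, every $X_i$ vanishes almost surely. Otherwise, put $Z_i=X_i/r^2$, let $M_i$ count the indices $1\le j\le i$ with $Z_j>1$, and let $U_i=\exp(M_i)\max\{Z_i,1\}$. Considering the cases $Z_i\le1$ and $Z_i>1$ gives $U_i\le\exp(M_{i-1})(1+3Z_i)$. Since $\mathbb E[Z_i\mid\mathcal F_{i-1}]\le2^{-9}\max\{Z_{i-1},1\}$,
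$$\mathbb E[U_i\mid\mathcal F_{i-1}]\le(1+3/512)\,U_{i-1}.$$
Also $\mathbb EU_0\le2$. Markov's inequality now gives
$$\Pr(M_m>m/40)\le2\exp\Big(\frac{3m}{512}-\frac m{40}\Big)\le2e^{-m/60}.\qquad∎$$

### B.3 Proof of Lemma 3

Call $y_i$ *good* if $\|y_i-\theta^*\|\le r$. Let $\Delta=(\|\hat\theta-\theta^*\|-r)_+$. As a function of $\hat\theta$, this is convex and 1-Lipschitz, and it vanishes at good points. With the convention $0/0=0$, define
$$\Phi=\sum_{s\in S}\phi(\Delta,s),\qquad\phi(\Delta,s)=\frac12\mathbf 1\{s\le4r\}-\min\Big\{1,\frac{\Delta}{8s}\Big\}.$$
We allow $s\in[0,\infty]$. Each term lies in $[-1,1/2]$ and is nonincreasing in $\Delta$. Initially $\Phi=0$.

If $\Phi>0$, then some term is positive, so $s\le4r$ and $\Delta\le4s\le16r$. It therefore suffices to show that $\Phi>0$ at the end.

**Any point lowers $\Phi$ by at most $9/2$.** The move has length at most $\lambda$, so it costs at most $\lambda\sum_s1/(8s)=2$. The degenerate cases cost nothing: if $\lambda=0$ there is no move, and if $\lambda=\infty$ then $\Phi$ does not depend on $\hat\theta$. The deletion costs at most $1/2$, and the two insertions cost at most $2$.

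**A good point $y$ raises $\Phi$ by at least $1/4$.** Let $\hat\theta,\Delta$ be the values before the move, and let $\hat\theta',\Delta'$ be the values after it. Write $\hat\theta'=(1-t)\hat\theta+ty$ with $t\in[0,1]$. Convexity gives $\Delta'\le(1-t)\Delta$, so the move lowers no term. The inserted value $s'=\|y-\hat\theta'\|$ is at least $\Delta'$, so each new term is at least $\frac12\mathbf 1\{s'\le4r\}-\frac18$.

If $s'\le4r$, the insertions gain at least $3/4$ and the deletion costs at most $1/2$, as required.

Suppose instead that $s'>4r$. The insertions cost at most $1/4$. The move did not reach $y$, so $\lambda<\infty$, $S$ is nonempty and $t=\lambda/\|y-\hat\theta\|$. Moreover, $\|y-\hat\theta\|\ge s'>4r$, and hence
$$\Delta\ge\|y-\hat\theta\|-2r>\tfrac12\|y-\hat\theta\|>0.$$
There are two cases.

- If $8\min S\le\Delta$, the term that is deleted was at most $-1/2$ before the move. The other old terms do not decrease. The net gain is at least $1/2-1/4$.
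- If $8s>\Delta$ for every $s\in S$, each term is affine on $[0,\Delta]$. Since $\Delta-\Delta'\ge t\Delta\ge\lambda/2$, the move gains at least $\frac\lambda2\sum_s\frac1{8s}=1$. The net gain is at least $1-1/2-1/4$.

**Conclusion, allowing for rounding.** Between steps, permit any element $s\in S$ to be raised to a value $\tilde s\ge s$. Call this a *crossing* if $s\le4r<\tilde s$. A crossing costs at most $1/2$, and any other raise costs nothing. If there are at most $m/4$ crossings, then at the end
$$\Phi\ge\frac14\cdot\frac{39m}{40}-\frac92\cdot\frac m{40}-\frac12\cdot\frac m4=\frac m{160}>0.$$
In particular, this proves the claim for Algorithm 1 as written.

**Memory when $r$ is known.** Raise each inserted value to $4r$ if it is at most $4r$, and to $\infty$ otherwise. There are no crossings, and two counters describe $S$.

**Memory when $r$ is unknown.** We use buffer compaction, a standard device from streaming quantile estimation. Let $H=4(\lfloor\log_2m\rfloor+1)$. Store $S$ as records of the form (value, multiplicity) in buffers $0,1,\dots$. Each insertion adds a record of multiplicity two to buffer 0. Each deletion lowers one multiplicity, and empty records are discarded.

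When a buffer holds $2H$ records, sort their values as $s_1\le\dots\le s_{2H}$. For each $i$, raise $s_{2i-1}$ to $s_{2i}$ and merge the two records. Move the resulting $H$ records to the next buffer.

By induction, buffer $j$ receives at most $m2^{-j}$ records, each of multiplicity at most $2^{j+1}$. So at most $H/4$ buffers are used, and buffer $j$ is compacted at most $m2^{-j}/(2H)$ times. In one compaction, at most one $i$ satisfies $s_{2i-1}\le4r<s_{2i}$, which causes at most $2^{j+1}$ crossings. Each buffer therefore causes at most $m/H$ crossings, for a total of at most $m/4$. The storage is $O(H^2)$ scalars. ∎

### B.4 One round

**Lemma 4.** *Let $\Gamma=1+a$ for proximal rounds, and $\Gamma=\sqrt\kappa+a$ for accelerated rounds. If $n\ge64\Gamma$, a round of length $n$ from $\theta$ returns a point $\theta'$ with*
$$\mathbb E\|\theta'-\theta^*\|^2\le\tfrac14\|\theta-\theta^*\|^2+640\,b/n.$$

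*Proof.* For a proximal round, $\eta=8/n\le1/(8\Gamma)$. Iterate Lemma 1, and use $(1-2/n)^n\le1/4$ and $10n\eta^2=640/n$.

For an accelerated round, let $W_t=t(t+1)/2$ and $v_t=z_t-z_{t-1}$. Then $y_t-u_t=tv_t/W_t$ and $W_ty_t=W_{t-1}y_{t-1}+tz_t$. Applying smoothness and then (2) gives
$$\begin{aligned}W_t\mathcal R(y_t)&\le W_t\big[\mathcal R(u_t)+\langle\nabla\mathcal R(u_t),y_t-u_t\rangle\big]+\kappa\|v_t\|^2\\&\le W_{t-1}\mathcal R(y_{t-1})+t\Big[\mathcal R(\theta^*)-\tfrac12\|u_t-\theta^*\|^2+\langle\nabla\mathcal R(u_t),z_t-\theta^*\rangle\Big]+\kappa\|v_t\|^2.\end{aligned}$$
Let $g_t$ be the sampled gradient and $\xi_t=g_t-\nabla\mathcal R(u_t)$. The projection inequality and Young's inequality give
$$t\langle g_t,z_t-\theta^*\rangle\le\frac{\|z_{t-1}-\theta^*\|^2-\|z_t-\theta^*\|^2-\|v_t\|^2}{2\eta},$$
$$-t\langle\xi_t,z_t-\theta^*\rangle\le-t\langle\xi_t,z_{t-1}-\theta^*\rangle+\eta t^2\|\xi_t\|^2+\frac{\|v_t\|^2}{4\eta}.$$
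Since $\kappa\le1/(4\eta)$, the terms in $\|v_t\|^2$ have nonpositive sum. Since $\eta ta\le1/2$, the term $-\frac t2\|u_t-\theta^*\|^2$ absorbs the position-dependent part of the variance. Thus
$$\Psi_t=W_t\big(\mathcal R(y_t)-\mathcal R(\theta^*)\big)+\frac{\|z_t-\theta^*\|^2}{2\eta}$$
satisfies $\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+\eta t^2b$. Summing over $t$ yields
$$\frac{n^2}4\,\mathbb E\|y_n-\theta^*\|^2\le\frac{\|\theta-\theta^*\|^2}{2\eta}+\eta n^3b.$$
With $\eta=8/n^2$, this is the claim with $32$ in place of $640$. ∎

### B.5 Completing the proof

Each of the two steps of Algorithm 2 uses at most $N/2$ samples. Suppose that $n_0,n_1\ge64\Gamma$. Suppose also that the starting point, which may depend on earlier samples, has mean squared error at most $V$.

By Lemma 4, the mean squared error after the first $k$ rounds is at most $4^{-k}V+1280b/n_0$. Since
$$\frac14\cdot\frac{1280b}n+\frac{640b}{2n}=\frac{1280b}{2n},$$
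each doubling round halves the bound on the second term. Let $X_0$ be the squared error at the end of the warm-up, and let $X_i$ be the squared error of the $i$th point passed to Algorithm 1. Then
$$\mathbb EX_0\le4^{-k}V+\frac{1280b}{kn_0},\qquad\mathbb E[X_i\mid\mathcal F_{i-1}]\le2^{-10}X_{i-1}+\frac{2^{10}b}{n_1}.$$
So Lemma 2 applies with $r^2=4^{-k}V+1280b/(kn_0)+2^{20}b/n_1$. Its failure probability is at most $2e^{-L}=\delta$. Using Lemma 3, $kn_0>N/12$ and $n_1\ge cN/L$, we conclude that
$$\|\hat\theta-\theta^*\|\le17r\le C\Big(2^{-N/(12n_0)}\sqrt V+\sqrt{bL/N}\Big). \tag{10}$$

For (a) and (c), the condition $N\ge C\Gamma L$ ensures that $6n_0\le N$ and $n_1\ge64\Gamma$. Taking $V=D^2$ in (10) gives (4). If $D$ and $b$ are given, or upper bounds are used in their place, then $r$ can be computed and the two-counter version of Lemma 3 applies.

For (b), Lemma 1 with $\eta=1$ shows that we may take $V=e^{-N'/(32\Gamma)}D^2+10N'b$. The condition $N\ge C\Gamma(L+\log\Gamma)$ ensures that $n_0,n_1\ge64\Gamma$. Apply (10) with $N'$ in place of $N$. The choice of $n_0$ gives $2^{-N'/(12n_0)}\le4^{-\log N'}\le1/N'$, so the term $10N'b$ in $V$ contributes at most $C\sqrt{b/N}$. This proves (4). ∎

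## C Proof of Theorem 2

We use two standard constructions, masked coordinates and a Gaussian two-point test; see also [8]. In both, $\Theta=\mathbb R^p$, $\theta^1=0$, and the risk equals $\frac12\|\theta-\theta^*\|^2$ up to a constant.

**The term in $a$.** Assume $a>0$ and put $q=1/(1+a)$. A sample is $x=(I_j,I_j\theta_j^*)_{j\le p}$, where the $I_j$ are independent Bernoulli$(q)$ variables. The loss is
$$\bar{\mathcal L}(\theta,x)=\frac1{2q}\sum_j(I_j\theta_j-I_j\theta_j^*)^2.$$
It is convex, and $\mathbb E\|\xi(\theta)\|^2=\frac{1-q}q\|\theta-\theta^*\|^2=a\|\theta-\theta^*\|^2$.

Draw $\theta^*$ uniformly from $\{\pm D/\sqrt p\}^p$. Independently for each $j$, coordinate $j$ is unobserved in all $N$ samples with probability $\pi=(1+1/a)^{-N}\ge e^{-N/a}$. Given the data, the sign of an unobserved coordinate is uniform. So if such a coordinate exists, the error is at least $D/\sqrt p$ with conditional probability at least $1/2$. Whenever $D/\sqrt p>\epsilon$, the assumed guarantee therefore forces
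$$\tfrac12\big(1-(1-\pi)^p\big)\le\delta. \tag{11}$$

For $p=1$, this gives $N\ge a\log(1/(2\delta))$. Next take $p=\lfloor D^2/(4\epsilon^2)\rfloor\ge4$. If $\pi\ge1/p$, the left side of (11) is at least $(1-e^{-1})/2>1/8$, a contradiction. Hence $N>a\log p\ge ca\log(D/\epsilon)$.

**The term in $b$.** Assume $b>0$. Take $p=1$, the loss $\frac12(\theta-x)^2$, and $x\sim\mathcal N(\theta^*,b)$ with $\theta^*=\pm2\epsilon$. The two laws of the $N$ samples have Kullback–Leibler divergence $8N\epsilon^2/b$. By the Bretagnolle–Huber inequality [25], every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$. Applying this to the sign of the estimator gives $8N\epsilon^2/b\ge\log(1/(4\delta))\ge L/4$.

Averaging the three lower bounds proves the theorem. ∎

## D Proof of Theorem 3

We clip the displacement of each step and restart with shrinking radii. Bounding the clipping bias by a product of total and directional standard deviations follows [24, 2]. The next lemma makes this possible for proximal steps.

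**Lemma 5.** *Consider a proximal step with $\eta\le1/2$, or a gradient step with $\eta\kappa\le1/2$. Put $\sigma^2=a\|e\|^2+b$. There are a deterministic vector $\bar d$, a random vector $\xi$ and a random variable $\zeta$ such that*
$$\mathbb E\|\xi\|^2\le\sigma^2,\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le4\rho^2\sigma^2\|e\|^2,\qquad\|d-\bar d\|\le\eta\|\xi\|,$$
*and*
$$\langle d,e\rangle\ge\tfrac23\|d\|^2+\tfrac\eta4\|e\|^2+\eta\zeta-\eta\langle\xi,d\rangle. \tag{12}$$

*Proof.* Let $\bar\theta$ be the result of the same step with $\mathcal R$ in place of $f$. Put $\bar d=\theta-\bar\theta$ and $\bar e=\bar\theta-\theta^*$.

*Proximal step.* Applying (7) to $\mathcal R$ gives $\langle\bar d,\bar e\rangle\ge0$. Since $e=\bar d+\bar e$, both $\|\bar d\|$ and $\|\bar e\|$ are at most $\|e\|$. Set
$$\xi=\xi(\bar\theta),\qquad\zeta=\int_0^1\langle\xi(\theta^*+t\bar e),\bar e\rangle\,dt+\langle\xi,\bar d\rangle.$$
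The integral equals $(f-\mathcal R)(\bar\theta)-(f-\mathcal R)(\theta^*)$. The moment bounds follow from (3), (5) and Minkowski's inequality.

Note that $\theta_+-\bar\theta=\bar d-d$. Adding the optimality conditions of $\theta_+$ and $\bar\theta$, and using the monotonicity of $\nabla f$, gives
$$\|\bar d-d\|^2\le\eta\langle\nabla\mathcal R(\bar\theta)-\nabla f(\theta_+),\bar d-d\rangle\le-\eta\langle\xi,\bar d-d\rangle.$$
Hence $\|d-\bar d\|\le\eta\|\xi\|$.

Convexity of $f$ and optimality of $\bar\theta$ also give $\eta f(\theta_+)\ge\eta f(\bar\theta)+\langle\bar d+\eta\xi,\bar d-d\rangle$. Combining this with (7) and $\mathcal R(\bar\theta)-\mathcal R(\theta^*)\ge\frac12\|\bar e\|^2$, we get
$$\langle d,e\rangle\ge\|d\|^2+\|\bar d\|^2-\langle d,\bar d\rangle+\tfrac\eta2\|\bar e\|^2+\eta\zeta-\eta\langle\xi,d\rangle.$$
Now (12) follows from $\langle d,\bar d\rangle\le\frac13\|d\|^2+\frac34\|\bar d\|^2$ and $\frac14\|\bar d\|^2+\frac\eta2\|\bar e\|^2\ge\frac\eta4\|e\|^2$.

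*Gradient step.* Set $\xi=\xi(\theta)$ and $\zeta=\langle\xi,e\rangle$. The moment bounds are immediate, and nonexpansiveness of the projection gives $\|d-\bar d\|\le\eta\|\xi\|$. The projection inequality gives $\langle d,e_+\rangle\ge\eta\langle\nabla\mathcal R(\theta)+\xi,e_+\rangle$. By (2) and smoothness,
$$\langle\nabla\mathcal R(\theta),e_+\rangle\ge\mathcal R(\theta_+)-\mathcal R(\theta^*)+\tfrac12\|e\|^2-\tfrac\kappa2\|d\|^2\ge\tfrac12\|e\|^2-\tfrac\kappa2\|d\|^2.$$
Substituting $e_+=e-d$ and $\eta\kappa\le1/2$ proves (12). ∎

A *stage* has a radius $r>0$, a confidence parameter $\ell\ge1$ and a length $n$. Put $\eta=32/n$ and $h=r/(3\ell)$. For $t=1,\dots,n$, the stage computes the displacement $d_t$ of a step of size $\eta$ from $\theta_t$, and sets $\theta_{t+1}=\theta_t-\mathrm{clip}(d_t,h)\in\Theta$. It returns the average of $\theta_1,\dots,\theta_n$. Let $\kappa_0=0$ for proximal steps and $\kappa_0=\kappa$ for gradient steps.

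**Lemma 6.** *Suppose that $\|\theta_1-\theta^*\|\le r$ and*
$$n\ge C\big(\kappa_0+\ell^2+(a+b/r^2)(1+\rho\ell)\big).$$
*With probability at least $1-e^{-\ell}$, the stage returns a point within $r/2$ of $\theta^*$.*

*Proof.* For large $C$, Lemma 5 applies and $2\eta r^2\le h^2/12$. Put $e_t=\theta_t-\theta^*$ and $\sigma^2=4ar^2+b$, and define
$$Y_t=\|e_{t+1}\|^2-\|e_t\|^2+\tfrac\eta2\|e_t\|^2.$$
Condition on the past and suppose that $\|e_t\|\le2r$. Write the clipped displacement as $v=\omega d_t$, where $\omega=\min\{1,h/\|d_t\|\}$. Since $\|v\|\le h$, we have $Y_t\le4rh+h^2+2\eta r^2\le6rh$.

If $\omega<1$, then $\|v\|=h$. So in all cases $\frac\eta2(1-\omega)\|e_t\|^2\le\|v\|^2/12$. Using (12) and $\omega\|d_t\|^2\ge\|v\|^2$, we obtain
$$Y_t\le-\tfrac14\|v\|^2+2\eta\|\xi\|\|v\|-2\eta\omega\zeta\le T-2\eta\omega\zeta,$$
where $T=\min\{4\eta^2\|\xi\|^2,\,2\eta h\|\xi\|\}$. Thus $Y_t\le Z_t:=\min\{T-2\eta\omega\zeta,\,6rh\}$.

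Let $\bar\omega=\min\{1,h/\|\bar d\|\}$, which is determined by the past. The map $s\mapsto\min\{1,h/s\}$ is $1/h$-Lipschitz, so $|\omega-\bar\omega|\le\eta\|\xi\|/h$. By Cauchy–Schwarz,
$$|\mathbb E[\omega\zeta]|=|\mathbb E[(\omega-\bar\omega)\zeta]|\le\frac{\eta\sigma}h\cdot4\rho\sigma r.$$
Consequently,
$$\mathbb EZ_t\le\eta^2\sigma^2(4+24\rho\ell),\qquad\mathbb EZ_t^2\le\eta^2\sigma^2(8h^2+128\rho^2r^2).$$
With $\nu=1/(6rh)$, the assumption on $n$ gives
$$\mathbb EZ_t+\nu\,\mathbb EZ_t^2\le88\,\eta^2\sigma^2(1+\rho\ell)\le r^2/n.$$

Set $Z_t=0$ whenever $\|e_t\|>2r$. Since $\exp(z)\le1+z+z^2$ for $z\le1$, the process $\exp\big(\nu\sum_{s\le t}(Z_s-r^2/n)\big)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{s\le t}Z_s\le r^2+\ell/\nu=3r^2\qquad\text{for all }t\le n.$$
On this event, induction on $t$ gives
$$\|e_{t+1}\|^2+\frac\eta2\sum_{s\le t}\|e_s\|^2\le4r^2,$$
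and in particular $\|e_{t+1}\|\le2r$. At $t=n$ we get $\frac1n\sum_s\|e_s\|^2\le r^2/4$. Convexity completes the proof. ∎

**Restarting.** Fix $\epsilon>0$ and an integer $0\le J\le L$. Let $r_j=2^{-j}D$, and let $J'$ be the smaller of $J$ and the first index with $r_j\le\epsilon$. Run stages $j=0,\dots,J'-1$ with radius $r_j$, confidence parameter $\ell_j=L+2\log(J'-j)\le3L$, and the smallest length that Lemma 6 allows.

The failure probabilities sum to at most $\frac\delta2\sum_{i\ge1}i^{-2}\le\delta$. If no stage fails, the final error is at most $\max\{2^{-J}D,\epsilon\}$. For each stage,
$$r_j>2^{J'-1-j}\epsilon,\qquad1+\rho\ell_j\le(1+\rho L)\big(1+2\log(J'-j)\big).$$
So the total number of samples is at most
$$C\big(J\Gamma_\rho+b(1+\rho L)/\epsilon^2\big).$$
Choose $\epsilon=C\sqrt{b(1+\rho L)/N}$, with $C$ large enough that the second term contributes at most $N/4$. If $b=0$, that term is absent and we run all $J$ stages.

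Let $C_1$ be a sufficiently large constant. If $N<C_1\Gamma_\rho L$, take $J=\lfloor N/(C_1\Gamma_\rho)\rfloor\le L$. The stages fit in the budget and give the stated bound.

If $N\ge C_1\Gamma_\rho L$, then Theorem 1(a) or 1(c) applies to the first half of the samples, because $\Gamma\le\Gamma_\rho$. With $O(p)$ memory, it gives a point within the known distance $C(De^{-cN/\Gamma}+\sqrt{bL/N})$ of $\theta^*$. Restart from that point on the second half, with $J=\lfloor L\rfloor$. Since $2^{-J}\sqrt L\le2$, the final error is at most $C(De^{-cN/\Gamma}+\epsilon)$. Using $\delta/2$ in each half changes only the constants. ∎

## E Proofs of Corollaries

### E.1 Proof of Corollary 1

By Theorem 1(a), error $\epsilon$ is reached once
$$N\ge C\Big((1+a)\big(L+\log(D/\epsilon)\big)+bL/\epsilon^2\Big).$$
For $a\ge1$, this matches Theorem 2. The upper bound is achieved in a stream without smoothness, while the lower bound holds for batch estimators with $\tau_u=\tau_\ell$. ∎

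### E.2 Proof of Corollary 2

Let $n=\lfloor N/m\rfloor$ and $X_0=0$, and let $X_i$ be the squared error of the $i$th block mean. Then $\mathbb E[X_i\mid\mathcal F_{i-1}]=\mathrm{Tr}(\Sigma)/n$. Apply Lemmas 2 and 3 with $r^2=2^{10}\mathrm{Tr}(\Sigma)/n$. ∎

### E.3 Proof of Corollary 3

Rescale $(x,y)$ so that $\tau_\ell=1$. Here $\xi^*=-wx$, so $\mathbb E\|\xi^*\|^2=\sigma^2\mathrm{Tr}(\Sigma)$, and $B(z)=\frac12\langle x,z-\theta^*\rangle^2$. The derivation of (9) used no other moment of the noise. For $s\le1/K$, direct minimization and (6) give
$$\psi(s)=\mathbb E\frac{s\langle x,e\rangle^2}{2(1+s\|x\|^2)}\ge\frac s4\,\mathbb E\big[\langle x,e\rangle^2\mathbf 1\{\|x\|^2\le K\}\big]\ge\frac s8\|e\|^2.$$
Thus the conclusion of Lemma 1 holds with $\Gamma=1+K$ and $b=\sigma^2\mathrm{Tr}(\Sigma)$. The proofs of Theorem 1(a) and 1(b) use (3) only through that conclusion, so they apply unchanged.

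Under the fourth-moment condition, Cauchy–Schwarz in each coordinate gives
$$\mathbb E\big[\langle x,u\rangle^2\mathbf 1\{\|x\|^2>K\}\big]\le\frac{\mathbb E[\langle x,u\rangle^2\|x\|^2]}K\le\frac{C_4\mathrm{Tr}(\Sigma)}K\,u^\top\Sigma u.$$
Hence $K=2C_4\mathrm{Tr}(\Sigma)$ satisfies (6). ∎
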